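# Specificity and the Johnson–Carnap Continuum in Predictive Inference with Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Specificity allows a subject who knows that the coming observations lie in a subset of the categories to discard past observations outside that subset. We combine this principle with two others. The first is invariance under relabelling. The second is open-mindedness: of two categories that have both been observed at least $\kappa$ times, each has positive lower probability.

For every coherent and exchangeable system with these properties, we show that a single symmetric Dirichlet multinomial rule lies between its lower and upper predictions. The same rule serves for all category sets, all prediction horizons, and all samples that contain each category at least $\kappa$ times. For $\kappa=0$, the maximal such systems, compared through their lower previsions, are therefore exactly the rules of the Johnson–Carnap continuum.

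We then drop exchangeability, and strengthen specificity by allowing outside observations to be discarded wherever they occur. The conclusion persists for predictions about the next observation, and some exchangeable model still fits at all horizons. For precise probabilities and $\kappa=0$, ordinary specificity is enough to derive both exchangeability and the continuum.

## 1. Introduction

A subject observes variables with values in a finite set $A$ of categories, and wants to predict those that follow. If category $z$ has occurred $m_z$ times in $n$ observations, the best-known family of answers gives it probability

$$\frac{m_z+\alpha}{n+|A|\alpha}. \tag{1}$$

Johnson (1932) and Carnap (1952) derived this continuum of rules from exchangeability, symmetry and the sufficientness postulate; see Zabell (1982) and the survey by Fortini and Petrone (2024). A second line of work characterises the underlying Dirichlet priors by independence properties such as neutrality (Connor & Mosimann, 1969; Darroch & Ratcliff, 1971; Fabius, 1973; Geiger & Heckerman, 1997). A third asks which urn schemes are exchangeable (Hill, Lane, & Sudderth, 1987; Sariev & Savov, 2023). Each of these starts from one exchangeable probability model.

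De Cooman, De Bock, and Diniz (2015), building on Walley (1996) and on De Cooman, Miranda, and Quaeghebeur (2009), carried this programme over to imprecise probabilities. Their subject combines local assessments with general inference principles, and adopts the most conservative system that satisfies both. One of their two main principles is *specificity*, which goes back to Bernard (1997). They constructed several quite different specific systems, and asked what others there might be.

Their method presupposes that the assessments and the principles can be satisfied together. This raises the imprecise counterpart of Carnap's question: *what can a subject believe, once she accepts the principles?* The precise characterisations do not answer it. Specificity constrains a set of priors as a whole, and discarding observations may turn one prior in the set into another. Nor can we obtain a neutral prior by averaging, because neutrality is not preserved by mixtures. One might therefore expect imprecision to permit beliefs that contradict every rule (1).

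We prove that it does not, for exchangeable systems that are label invariant, specific and open-minded. Theorem 4 produces one value of $\alpha$ whose rule respects all the subject's lower previsions, after every sample that reaches her threshold of open-mindedness. When that threshold is zero, it settles the consistency problem: a collection of assessments can be combined with these principles exactly when some rule (1) satisfies it.

Our second result concerns exchangeability itself. Theorem 9 assumes no invariance under reordering of the observations. It uses instead a stronger form of specificity, which is equivalent to the usual one under exchangeability. Beyond the same threshold, a rule (1) still respects all immediate predictions, and an exchangeable model respects all predictions.

Section 2 recalls the framework and Section 3 states the principles. Sections 4 and 5 contain the results with and without exchangeability. Section 6 lists what remains open. The proofs are collected in the Appendix.

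## 2. Predictive Inference

We use the framework of De Cooman et al. (2015).

### 2.1 Predictive Systems

A *gamble* is a real function on a finite set. A set of gambles is *coherent* if it is closed under positive linear combinations, contains every non-zero non-negative gamble, and does not contain zero.

A *category set* is any non-empty finite set. A *sample* $x$ in $A$ is a finite, possibly empty, sequence of elements of $A$. We write $T(x)$ for its vector of counts and $xy$ for concatenation. For a count vector $m$, we write $|m|$ for the sum of its components. The unit count vectors are denoted by $e_z$, and the vector of ones by $\mathbf 1$.

A *predictive system* assigns to each category set $A$ and each $n\geq1$ a coherent set $\mathcal D_A^n$ of *desirable* gambles on $A^n$. We require time consistency: a gamble is desirable if and only if its cylindrical extension to a longer horizon is.

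After a sample $x$, a gamble $f$ on the next $n$ observations belongs to the updated set $\mathcal D_A^n\rfloor x$ if the gamble that pays $f(y)$ on $xy$, and zero elsewhere, is desirable. Its lower and upper previsions are

$$\underline P_A(f|x):=\sup\{c\in\mathbb R: f-c\in\mathcal D_A^n\rfloor x\},\qquad \overline P_A(f|x):=-\underline P_A(-f|x). \tag{2}$$

Predictions with $n=1$ are called *immediate*. We identify an event $B$ with its indicator $\mathbb I_B$, and omit $x$ when it is empty. A system is *precise* if its lower and upper previsions coincide.

### 2.2 Exchangeability

A system is *exchangeable* if desirability is unaffected by adding $g-g\circ\pi$, for any gamble $g$ and any permutation $\pi$ of the observations.

Let $\Sigma_A$ be the simplex of probability mass functions $\theta$ on $A$. We write $\theta^m:=\prod_z\theta_z^{m_z}$ and $\operatorname{Mn}(f):=\sum_y f(y)\theta^{T(y)}$. The Representation Theorem of De Cooman and Quaeghebeur (2012) states that exchangeable systems correspond to families of cones $\Phi(A)$ of polynomials on $\Sigma_A$, through

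$$f\in\mathcal D_A^n\rfloor x\iff \theta^{T(x)}\operatorname{Mn}(f)\in\Phi(A). \tag{3}$$

The cones that occur are the convex ones that contain all monomials and exclude zero. They also contain the product of any monomial with any polynomial that is strictly positive on $\Sigma_A$ (De Cooman et al., 2015, Propositions 28 and 30). The map $\Phi$ is called a *coherent inference system*.

### 2.3 The Johnson–Carnap Continuum

Let $\alpha\in\mathbb R\cup\{\infty\}$, and let $x$ be a sample with $T_z(x)+\alpha>0$ for all $z\in A$. We denote by $P_A^\alpha(f|x)$ the expectation of $f$ when the observations after $x$ are generated by repeated use of rule (1). For $\alpha=\infty$, the rule gives each category probability $1/|A|$.

Finite positive values of $\alpha$ correspond to symmetric Dirichlet priors, and $\alpha=0$ to Haldane's improper prior.

## 3. Principles for Predictive Inference

Our first principle combines renaming and category permutation invariance.

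**Definition 1 (Label Invariance).** A system is *label invariant* if $f\circ\lambda\in\mathcal D_A^n\iff f\in\mathcal D_C^n$ for every bijection $\lambda:A\to C$, applied to each observation, and every gamble $f$ on $C^n$.

For $B\subseteq A$, let $x{\downarrow_B}$ be the sample that remains when the entries of $x$ outside $B$ are deleted.

**Definition 2 (Specificity, De Cooman et al., 2015).** A system is *specific* if, for all category sets $B\subseteq A$, all samples $x$ in $A$ and all gambles $f$ on $B^n$,

$$f\mathbb I_{B^n}\in\mathcal D_A^n\rfloor x\iff f\in\mathcal D_B^n\rfloor x{\downarrow_B}.$$

By Theorem 11 of that paper, an exchangeable system is specific if and only if

$$p\,\theta^k\in\Phi(A)\iff p\in\Phi(B) \tag{4}$$

for every homogeneous polynomial $p$ in the variables $\theta_z$, $z\in B$, and every count vector $k$ supported on $A\setminus B$.

The last principle is a version of Carnap's requirement of regularity. We allow a threshold, so as to include models that start from near-ignorance. Fix $\kappa\in\mathbb N_0$, and call a sample in $A$ *$\kappa$-complete* if every category of $A$ occurs in it at least $\kappa$ times. All samples are $0$-complete.

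**Definition 3 (Open-Mindedness).** A system is *open-minded at level $\kappa$* if, for every two-element category set and every $\kappa$-complete sample in it, each of the two categories has positive lower probability of being observed next.

For a label invariant system, this provides constants $K_d\geq1$, $d\in\mathbb N_0$, such that

$$K_d\mathbb I_{\{z\}}-\mathbb I_{\{z'\}}\in\mathcal D^1_{\{z,z'\}}\rfloor x\quad\text{whenever }\kappa\leq T_z(x),T_{z'}(x)\leq\kappa+d. \tag{5}$$

Indeed, up to relabelling there are only finitely many such samples for each $d$. We assume nothing about the growth of $K_d$.

For $\alpha\in(0,\infty]$, the sets $\{f:P_A^\alpha(f)>0\}$ form an exchangeable system that satisfies all three principles with $\kappa=0$. To see specificity, note that the probability of a sample is a product of one factor per category, divided by a number that depends only on $|A|$ and the sample length. The Imprecise Dirichlet Multinomial Model (IDMM), skeptical IDMM and Haldane systems of De Cooman et al. (2015) satisfy the principles with $\kappa=1$.

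## 4. Specificity under Exchangeability

**Theorem 4.** *Consider an exchangeable predictive system that is label invariant, specific and open-minded at level $\kappa$. Then there is an $\alpha\in(-\kappa,\infty]$ such that*

$$\underline P_A(f|x)\leq P_A^\alpha(f|x)\leq\overline P_A(f|x) \tag{6}$$

*for all category sets $A$, all $\kappa$-complete samples $x$ in $A$, all $n\geq1$ and all gambles $f$ on $A^n$.*

The proof starts by showing that every *extreme* prior extends to one more category with an exact independence property. Repeating this gives an infinite sequence of independent proportions. We use most of them to adjust the scales of a few others separately, and average over these scales. The averages have the moments of Gamma distributions, or of point masses, and their products give rule (1).

For $\kappa=0$, we obtain a complete solution of the consistency problem.

**Corollary 5.** *Let $\mathbb K$ be the class of exchangeable systems that are label invariant, specific and open-minded at level $0$.*

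(i) *A family of assessments $\underline P_{A_i}(f_i|x_i)\geq c_i$, $i\in I$, is satisfied by some system in $\mathbb K$ if and only if there is an $\alpha\in(0,\infty]$ with $P^\alpha_{A_i}(f_i|x_i)\geq c_i$ for all $i\in I$.*

(ii) *Among the families of lower previsions of systems in $\mathbb K$, the pointwise maximal ones are exactly the $P^\alpha$, $\alpha\in(0,\infty]$.*

For finite $I$, part (i) replaces a question about infinitely many category sets by finitely many polynomial inequalities in the single variable $1/\alpha$.

*Running Example.* Consider coin flips with categories $H$ and $T$. A subject assesses that the first two flips agree with probability at least $5/8$, and that the first four all agree with probability at most $41/128$. These assessments are compatible with exchangeability and symmetry: both hold with equality when the chance of heads is $1/4$ or $3/4$, with equal probabilities.

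For rule (1), the first assessment means that $\alpha\leq3/2$. Four flips then agree with probability

$$\prod_{i=1}^3\frac{\alpha+i}{2\alpha+i}\geq\frac{42}{128}.$$

So no system in $\mathbb K$ satisfies both assessments, however imprecise it may be elsewhere. ◊

The other main principle of De Cooman et al. (2015) is *representation insensitivity*. It requires that $f\circ\rho\in\mathcal D_A^n\rfloor x\iff f\in\mathcal D_C^n\rfloor\rho x$ for every onto map $\rho:A\to C$. It fixes the value of $\alpha$.

**Corollary 6.** *If an exchangeable system is representation insensitive, specific and open-minded at level $1$, then (6) holds with $\alpha=0$ for all $1$-complete samples.*

On these samples, the Haldane system therefore has the greatest lower previsions in this class.

Open-mindedness cannot be left out of Theorem 4.

*Running Example.* Let $\Phi(A)$ consist of the non-zero polynomials whose homogeneous representations have a positive lexicographically leading coefficient for every ordering of $A$. Multiplication by a monomial or by $\sum_z\theta_z$ does not change leading coefficients. Hence $\Phi$ is a label invariant coherent inference system that satisfies (4).

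For every $\epsilon>0$, the cone $\Phi(\{H,T\})$ contains all monomial multiples of $\epsilon(\theta_H+\theta_T)^2-2\theta_H\theta_T$. After any sample, the upper probability that the next two flips differ is therefore zero. Every rule in Theorem 4 gives this event positive probability. ◊

## 5. Specificity without Exchangeability

Definitions 1–3 make sense for any predictive system. We begin with the precise case.

**Proposition 7.** *A precise predictive system that is label invariant, specific and open-minded at level $0$ has previsions $P^\alpha$ for some $\alpha\in(0,\infty]$. In particular, its probabilities are exchangeable.*

For imprecise systems, we let the subject discard outside observations at any position in the sequence. Given $B\subseteq A$, a *frame* $\omega$ is a sequence of length $N$ with $n\geq1$ blank entries, and all other entries in $A\setminus B$. For a gamble $f$ on $B^n$, define a gamble $f^\omega$ on $A^N$ as follows. It pays $f(y)$ on the sample obtained by writing $y\in B^n$ in the blanks from left to right, and zero on all samples not of this form.

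**Definition 8 (Full Specificity).** A system is *fully specific* if $f^\omega\in\mathcal D_A^N\iff f\in\mathcal D_B^n$ for all such $A$, $B$, $\omega$ and $f$.

Full specificity implies specificity. By (3) and (4), the two are equivalent under exchangeability. Full specificity never changes the order of the retained observations, and it does not imply exchangeability.

*Running Example.* Give each category initial weight $1$, and draw categories with probabilities proportional to their weights. After draw $t$, add $\lambda_t\in[1,2]$ to the weight of the category drawn. Call a gamble desirable if its expectation is positive for every deterministic sequence $(\lambda_t)$.

The expectation of $f^\omega$ is a positive multiple of the expectation of $f$ under the subsequence of $(\lambda_t)$ indexed by the blanks. The system is therefore fully specific. It is also label invariant and open-minded at level $0$. It is not exchangeable, since the probabilities of $HHT$ and $THH$ have ratio $(1+\lambda_1)/(1+\lambda_2)$. ◊

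**Theorem 9.** *Consider a predictive system, not necessarily exchangeable, that is label invariant, fully specific and open-minded at level $\kappa$.*

(i) *There is an $\alpha\in(-\kappa,\infty]$ such that (6) holds for all category sets $A$, all $\kappa$-complete samples $x$ and all gambles $f$ on the next observation.*

(ii) *For each $A$, there is a probability measure $\mu_A$ on $\Sigma_A$, all of whose moments are positive, such that*

$$\underline P_A(f|x)\leq\frac{\int\operatorname{Mn}(f)\,\theta^{T(x)-\kappa\mathbf 1}\,d\mu_A}{\int\theta^{T(x)-\kappa\mathbf 1}\,d\mu_A}\leq\overline P_A(f|x) \tag{7}$$

*for all $\kappa$-complete samples $x$, all $n\geq1$ and all gambles $f$ on $A^n$.*

For $\kappa=0$, such a subject may be undecided about exchangeability, but she will never pay a positive price to exchange a gamble for a reordered version of it. The same goes for Johnson's postulate. She will not pay to exchange two events about the next observation that contain equally many categories and have occurred equally often.

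We also obtain a link with observed frequencies.

**Corollary 10.** *Under the assumptions of Theorem 9, suppose that $\underline P_A(B|x)>|B|/|A|$ for some $B\subseteq A$ and some $\kappa$-complete $x$. Then there is a finite $\alpha>-\kappa$ with the following property. For all $B\subseteq A$ and all $\kappa$-complete samples $x$ of length $n\geq1$, the relative frequency of $B$ in $x$ lies within*

$$\frac{|A|\,|\alpha|}{n+|A|\alpha}$$

*of the interval $[\underline P_A(B|x),\overline P_A(B|x)]$.*

Whenever the imprecision of such a subject vanishes along growing $\kappa$-complete samples in $A$, her immediate predictions must therefore approach the observed frequencies.

## 6. Conclusion

For exchangeable, label invariant and specific systems that are open-minded from the start, imprecision allows a subject to withhold judgement. It gives her no lower previsions beyond those that a single Johnson–Carnap rule supports. Under full specificity, this remains true for immediate predictions without exchangeability.

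Our results bound these systems from above. They do not say that the systems are lower envelopes of Dirichlet models, and they do not cover samples below the threshold $\kappa$. We have not settled whether Theorem 9(i) extends to all horizons, nor whether ordinary specificity would suffice for it.

## Appendix A. Proofs

By conjugacy, it is enough to prove the left-hand inequalities in (6) and (7).

### A.1 Proofs of Results in Section 4

Fix a system as in Theorem 4, and write $[N]:=\{1,\dots,N\}$. Let

$$\mathcal G_A:=\{p: p\,\theta^{\kappa\mathbf 1}\in\Phi(A)\}.$$

Equivalence (4) also holds with $\mathcal G$ in place of $\Phi$.

Let $\mathcal M_A$ be the set of probability measures $\mu$ on $\Sigma_A$ with $\int p\,d\mu\geq0$ for all $p\in\mathcal G_A$. It is convex and weakly compact. By the lower envelope theorem (Walley, 1991; De Cooman et al., 2015, Section 5.4), it is non-empty and

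$$\sup\{c:p-c\in\mathcal G_A\}=\min_{\mu\in\mathcal M_A}\int p\,d\mu. \tag{8}$$

In particular, $p\in\mathcal G_A$ whenever this minimum is positive.

Call a function $L:\mathbb N_0^A\to[0,\infty)$ *admissible* if $\sum_m c_mL(m)\geq0$ for every homogeneous polynomial $\sum_m c_m\theta^m$ in $\mathcal G_A$. The moments of any $\mu\in\mathcal M_A$ form an admissible function. The following properties come from the definition, label invariance, (4) and (5).

- **A1.** Admissibility is preserved by positive linear combinations, pointwise limits, relabelling, and multiplication by $c^{|m|}$ with $c>0$.
- **A2.** If $L$ is admissible on $A$, $B\subseteq A$, and $k$ is supported on $A\setminus B$, then $m\mapsto L(m+k)$ is admissible on $B$.
- **A3.** If $L$ is admissible, then $L(m+e_{z'})\leq K_dL(m+e_z)$ whenever $m_z,m_{z'}\leq d$.

Moments satisfy $L(m)=\sum_zL(m+e_z)$. By A3 and induction, all moments of every $\mu\in\mathcal M_A$ are therefore positive.

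**Lemma 11.** *Suppose that for every $n$ there are $c_1,\dots,c_n>0$ and $b\geq0$ such that*

$$m\mapsto\prod_{r=1}^n\prod_{i=0}^{m_r-1}(c_r+bi)$$

*is admissible on $[n]$. Then the conclusion of Theorem 4 holds.*

*Proof of Lemma 11.* Let $n\geq2$. By A1, we may assume that $\max_rc_r=1$. Then A3 gives $c_r\geq1/K_0$ and $b\leq K_1$.

Among $n^2$ categories, some $n$ have their values $c_r$ within $1/n$ of each other. Restrict to these by A2, and let $n\to\infty$ along a subsequence. We obtain $c>0$ and $b\geq0$ for which

$$L(m):=\prod_{z\in A}\prod_{i=0}^{m_z-1}(c+bi)$$

is admissible on every $A$. Put $\alpha:=c/b-\kappa$, with $\alpha=\infty$ if $b=0$.

If $x$ is $\kappa$-complete and $f\in\mathcal D_A^n\rfloor x$, then (3) gives $\sum_yf(y)L(T(xy)-\kappa\mathbf 1)\geq0$. This sum is a positive multiple of $P_A^\alpha(f|x)$. Now apply (2). □

**Lemma 12.** *Let $A=B\cup\{z\}$ with $z\notin B$, and let $\nu$ be an extreme point of $\mathcal M_B$. Then some extreme point of $\mathcal M_A$ is the law of $((1-V)\vartheta,V)$, where $\vartheta$ has law $\nu$ and $V\in[0,1]$ is independent of $\vartheta$.*

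*Proof of Lemma 12.* Write $t:=1-\theta_z$ and, for $t>0$, $\vartheta:=\theta|_B/t$. For $\mu\in\mathcal M_A$ and a polynomial $p$ on $\Sigma_B$, define a signed measure on $(0,1]$ by

$$\sigma_p(E):=\int_{\{t\in E\}}p(\vartheta)\,d\mu.$$

Suppose that $p\in\mathcal G_B$, and represent it homogeneously with degree $d\geq1$. By (4), $p(\vartheta)t^{d+r}(1-t)^k\in\mathcal G_A$ for all $r,k\geq0$. Every non-negative continuous function on $[0,1]$ is a uniform limit of non-negative combinations of the $t^r(1-t)^k$. Hence $t^d\sigma_p\geq0$, and so $\sigma_p\geq0$.

For a Borel set $E\subseteq(0,1]$, let $\Pi_E\mu$ be the image of $t\,\mathbb I_E(t)\mu$ under $\vartheta$. We have just shown that it is a non-negative multiple of an element of $\mathcal M_B$. The map $\Pi:=\Pi_{(0,1]}$ is affine and continuous, and each $\Pi\mu$ has positive mass. The normalised measures $\Pi\mu$ therefore form a compact convex set $\mathcal N\subseteq\mathcal M_B$.

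We claim that $\mathcal N=\mathcal M_B$. Otherwise, separation gives a polynomial $p$ whose minimal integral is zero over $\mathcal M_B$ and positive over $\mathcal N$. Represent it homogeneously with degree $d\geq1$. By (8), $p+\epsilon\in\mathcal G_B$ for all $\epsilon>0$. For each $\mu\in\mathcal M_A$, the measure $\sigma_p$ is thus non-negative, and it is non-zero by the choice of $p$. It follows that $\int t^dp(\vartheta)\,d\mu>0$ throughout $\mathcal M_A$. By compactness and (8), $t^d(p(\vartheta)-\epsilon)\in\mathcal G_A$ for some $\epsilon>0$. Then (4) gives $p-\epsilon\in\mathcal G_B$, a contradiction.

Since $\nu$ is extreme, the measures $\mu$ with $\Pi\mu$ proportional to $\nu$ form a non-empty closed face of $\mathcal M_A$. Choose an extreme point $\mu$ of this face. In the decomposition

$$\Pi\mu=\Pi_E\mu+\Pi_{(0,1]\setminus E}\mu,$$

both terms must again be multiples of $\nu$. As this holds for all $E$, the joint distribution of $(\vartheta,t)$ under $t\mu$ is a product with first factor $\nu$. Dividing by $t$ gives the same for $\mu$ on $\{t>0\}$. Any remaining mass corresponds to $V=1$. □

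Apply Lemma 12 to $[1]\subset[2]\subset\cdots$. We obtain independent variables $V_2,V_3,\dots$ in $[0,1]$ such that, with $M_j(a,s):=E[V_j^a(1-V_j)^s]>0$,

$$L_N(m):=\prod_{j=2}^NM_j(m_j,m_{<j}),\qquad m_{<j}:=\sum_{i<j}m_i, \tag{9}$$

is the moment function of an element of $\mathcal M_{[N]}$. These measures are completely neutral in the sense of Connor and Mosimann (1969).

Let $S_j$ be the support of $V_j$, and let $\pi_j(a,s)$ be its law reweighted by $v^a(1-v)^s$ and normalised. The mean $h_j(a,s)$ of this law satisfies

$$h_j(a,s)=\frac{M_j(a+1,s)}{M_j(a,s)}=1-\frac{M_j(a,s+1)}{M_j(a,s)}.$$

We use two standard consequences of Laplace's method.

- **L1.** As $s\to\infty$, $\pi_j(0,s)$ converges to the point mass at $\min S_j<1$.
- **L2.** If $a+s\to\infty$ and $a/(a+s)\to v\in S_j\cap(0,1)$, then $\pi_j(a,s)$ converges to the point mass at $v$.

*Proof of Theorem 4.* We fix $n$ and verify the hypothesis of Lemma 11. There are three cases.

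**Case 1: $\min S_j>0$ for infinitely many $j$.** Let $J$ consist of $n$ such indices, let $N:=\max J$, and put $v_i:=\min S_i$. For $m$ supported on $J$, L1 gives

$$\frac{L_N(m+se_1)}{L_N(se_1)}\longrightarrow\prod_{j\in J}\Big(v_j\prod_{j<i\leq N}(1-v_i)\Big)^{m_j}.$$

The limit is admissible by A1 and A2, and has the required form with $b=0$.

*Preparation for the other cases.* We may now choose $j_0\geq2$ with $0\in S_j$ for all $j\geq j_0$. Put $h(s):=h_{j_0}(0,s)$, which tends to zero by L1. For $j>j_0$ and $m=se_1+ae_j$,

$$\frac{L_j(m+e_j)}{L_j(m)}=h_j(a,s),\qquad \frac{L_j(m+e_{j_0})}{L_j(m)}=h(s)\big(1-h_j(a,s)\big)\prod_{j_0<i<j}\big(1-h_i(0,s)\big).$$

So A3 and L1 imply, for each $j>j_0$, that

$$h_j(a,s)\leq K_ah(s)\ \text{ for all }s,\qquad h_j(0,s)\geq\frac{h(s)}{2K_0}\ \text{ for large }s. \tag{10}$$

In particular, for $j>j_0$ and fixed $a$ and $r$,

$$M_j(a,s+r)/M_j(a,s)\to1\quad\text{as }s\to\infty. \tag{11}$$

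Let $\eta_j(s):=h_j(1,s)/h_j(0,s)-1\geq0$. This is the variance of $\pi_j(0,s)$ divided by its squared mean. Since $h_j(0,s+1)=h_j(0,s)(1-h_j(1,s))/(1-h_j(0,s))$, we have

$$\frac1{h_j(0,s+1)}-\frac1{h_j(0,s)}=\frac{\eta_j(s)}{1-h_j(1,s)}. \tag{12}$$

**Case 2: $sh(s)$ is unbounded.** Let $N:=j_0+n$ and $J:=\{j_0+1,\dots,N\}$. By (10) and (12), $\sum_{s<q}\eta_j(s)\leq2K_0/h(q)$ for $j\in J$ and large $q$. Choose values $q$ with $qh(q)\to\infty$. The average of $\sum_{j\in J}\eta_j(s)$ over $q/2\leq s<q$ then tends to zero.

Hence there is a sequence $s\to\infty$ along which $\eta_j(s)\to0$ for all $j\in J$. By (10), we may also assume that $h_j(0,s)/h(s)\to c_j>0$.

Under $\pi_j(0,s)$, the variable $V_j/h(s)$ converges to $c_j$ in mean square. Its moment of order $a$ is at most $K_0\cdots K_{a-1}$ for every $a$, so all its moments converge. With (11), this gives

$$\frac{L_N(m+se_1)}{h(s)^{|m|}L_N(se_1)}\longrightarrow\prod_{j\in J}c_j^{m_j}$$

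for $m$ supported on $J$. Again the limit has the required form with $b=0$.

**Case 3: $sh(s)\leq C$ for all $s$.** For $j>j_0$, we have $sh_j(a,s)\leq CK_a$. By (10), the right-hand side of (12) is eventually at most $4K_0K_1$. Therefore

$$\liminf_{s\to\infty}sh_j(0,s)\geq\epsilon_0:=\frac1{4K_0K_1}.$$

*Step 1: rescaling.* Let $\mathcal U$ be the set of functions $u:\mathbb N_0\times[0,\infty)\to[0,\infty)$ that are continuously differentiable in the second argument, have $u(0,0)=1$, and satisfy

$$\partial_tu(a,t)=au(a,t)-u(a+1,t), \tag{13}$$

$$u(a+1,t)\leq CK_au(a,t),\qquad u(1,t)\geq\epsilon_0u(0,t).$$

These conditions imply that $e^{-CK_0t}\leq u(0,t)\leq1$. The set $\mathcal U$ is convex. By the Arzelà–Ascoli Theorem, it is compact for locally uniform convergence of each $u(a,\cdot)$.

For $j>j_0$ and $q\in\mathbb N$, put

$$u_{j,q}(a,t):=\frac{s^aM_j(a,s)}{M_j(0,q)},\qquad s:=\lfloor qe^t\rfloor.$$

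This is at most $C^aK_0\cdots K_{a-1}$. Because $M_j(a,s+1)=M_j(a,s)-M_j(a+1,s)$, increasing $s$ by one changes it by

$$s^{-1}\big(au_{j,q}(a,t)-u_{j,q}(a+1,t)\big)+O(s^{-2}).$$

The corresponding step in $t$ is $s^{-1}+O(s^{-2})$. By the Arzelà–Ascoli Theorem and a diagonal argument, there is one sequence $q\to\infty$ along which $u_{j,q}\to u_j\in\mathcal U$ for all $j>j_0$.

*Step 2: separating the scales.* Choose $j_0<j_1<\dots<j_n=N$, and let $J:=\{j_1,\dots,j_n\}$. For each $i\notin J$ with $j_1<i<N$, choose $v_i\in S_i\setminus\{1\}$. Put $v_i:=0$ for all other $i\in[N]$. Given $\tau\geq0$, let

$$\tau_i:=\tau-\sum_{l\leq i}\log(1-v_l).$$

We claim that $m\mapsto\prod_{j\in J}u_j(m_j,\tau_j)$ is admissible on $J$.

Let $k$ be the count vector with partial sums $s_i:=\lfloor qe^{\tau_i}\rfloor$. It vanishes on $J$, and $k_i/s_i\to v_i$ for $i\geq2$. By A2, $m\mapsto L_N(m+k)$ is admissible on $J$. We examine its factors in (9), along the sequence $q$ of Step 1. For $i\notin J$, $i\geq2$,

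$$\frac{M_i(k_i,s_{i-1}+m_{<i})}{M_i(k_i,s_{i-1})}\longrightarrow(1-v_i)^{m_{<i}}.$$

This is trivial for $i<j_1$. For $i>j_1$, it follows from L2 if $v_i>0$, and from (11) if $v_i=0$. The product of these limits is $\prod_{j\in J}e^{(\tau_j-\tau_N)m_j}$.

For $j\in J$, we have $s_{j-1}=s_j$, and (11) gives

$$\frac{q^{m_j}M_j(m_j,s_j+m_{<j})}{M_j(0,q)}\longrightarrow e^{-\tau_jm_j}u_j(m_j,\tau_j).$$

The denominators do not depend on $m$. The product of all the limits is $e^{-\tau_N|m|}\prod_{j\in J}u_j(m_j,\tau_j)$, so the claim follows from A1.

*Step 3: reaching all ordered scales.* Applying A3 to $L_i$, at $m=0$ and at $m=e_i$, gives

$$EV_i\geq\frac1{K_0i},\qquad\frac{EV_i^2}{EV_i}\leq\frac{K_1}i.$$

Moreover,

$$E\Big[\Big(V_i-\frac{EV_i}2\Big)\Big(V_i-\frac{2EV_i^2}{EV_i}\Big)\Big]=-\frac{(EV_i)^2}2<0.$$

So $S_i$ contains a point $v_i^*$ between $1/(2K_0i)$ and $2K_1/i$. The numbers $\delta_i:=-\log(1-v_i^*)$, defined for large $i$, tend to zero and have infinite sum.

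Given $R\in\mathbb N$, choose $j_1>j_0$ so that $\delta_i\leq1/R$ for all $i>j_1$. Choose the other indices so that $\sum_{j_r<i<j_{r+1}}\delta_i\geq R$ for each $r<n$. Taking $v_i\in\{0,v_i^*\}$ in Step 2, we can bring each gap $\tau_{j_{r+1}}-\tau_{j_r}$ within $1/R$ of any value in $[0,R]$, independently of the other gaps.

Let $R\to\infty$ along a subsequence on which $u_{j_r}\to u^r\in\mathcal U$ for each $r$. By A1,

$$m\mapsto\prod_{r=1}^nu^r(m_r,t_r)\ \text{ is admissible whenever }0\leq t_1\leq\dots\leq t_n. \tag{14}$$

*Step 4: averaging.* Define $(\Theta_tu)(a,t'):=u(a,t+t')/u(0,t)$. These maps form a semigroup of continuous self-maps of $\mathcal U$. Each sends a convex combination to a convex combination of the images, possibly with other weights. They therefore preserve the non-empty compact convex set

$$\mathcal U^r:=\bigcap_{t_0\geq0}\overline{\operatorname{conv}}\{\Theta_tu^r:t\geq t_0\}.$$

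By the Schauder–Tychonoff Theorem, each $\Theta_{2^{-i}}$ has fixed points in $\mathcal U^r$. These fixed point sets are compact and decrease with $i$, so they have a common element $u$. It satisfies $u(a,t)=u(0,t)u(a,0)$ for dyadic $t$, and by continuity for all $t$. Differentiating at zero and using (13), we find

$$u(a+1,0)=(a+c_r)u(a,0),\qquad c_r:=u(1,0)\geq\epsilon_0.$$

Hence $u(a,0)=\prod_{i<a}(c_r+i)$.

The product in (14) is linear in each factor. For fixed $t_1,\dots,t_{n-1}$, A1 therefore allows us to replace its last factor by $\prod_{i<m_n}(c_n+i)$. After this replacement, $t_{n-1}$ can be arbitrarily large, and we can replace the preceding factor in the same way. Continuing down to the first factor gives the hypothesis of Lemma 11 with $b=1$. □

*Proof of Corollary 5.* By Theorem 4, the lower previsions of each system in $\mathbb K$ are dominated by some $P^\alpha$ with $\alpha\in(0,\infty]$. By Section 3, each such $P^\alpha$ comes from a system in $\mathbb K$. This proves (i). It also proves (ii), since a coherent lower prevision that dominates a linear one equals it. □

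*Proof of Corollary 6.* Representation insensitivity implies label invariance, so Theorem 4 provides an $\alpha\in(-1,\infty]$. Write $v:=\theta_H$ on $\Sigma_{\{H,T\}}$. By positivity of the moments and (8), $g(v):=v(1-v)-c$ belongs to $\mathcal G_{\{H,T\}}$ for some $c>0$.

Fix $i\geq2$, and let $p$ be a polynomial with $p(v)>g(v)v^{1-i}$ on $(0,1]$. Then $pv^{i-1}-g$ is strictly positive on $[0,1]$, so $pv^{i-1}\in\mathcal G_{\{H,T\}}$. Split $H$ into $i$ categories, each observed once. Representation insensitivity gives $p(\theta_1+\dots+\theta_i)\in\mathcal G_{[i+1]}$.

By Theorem 4, $p$ has non-negative expectation under the Beta distribution with parameters $i(1+\alpha)$ and $1+\alpha$. If $\alpha=\infty$, this distribution is replaced by the point mass at $i/(i+1)$. By polynomial approximation and monotone convergence, $g(v)v^{1-i}$ has non-negative expectation as well.

For $\alpha=\infty$, this fails when $i$ is large, because $g(1)<0$. For finite $\alpha$, it says that

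$$\int_0^1g(v)\,v^{i\alpha}(1-v)^\alpha\,dv\geq0.$$

If $\alpha<0$, the integral is $-\infty$ for large $i$. If $\alpha>0$, it is negative for large $i$, since the weight concentrates at $1$. Hence $\alpha=0$. □

### A.2 Proofs of Results in Section 5

*Proof of Proposition 7.* By specificity, (5) and induction, every sample has positive probability. All conditional previsions thus follow from Bayes's Rule.

The first step is the usual argument for Luce's (1959) choice rule. Add an unobserved category. By specificity and label invariance, the odds of any category $z$ against the new one are a function $\phi(m_z)>0$ of the count $m_z$ alone, with $\phi(0)=1$. Immediate probabilities are therefore proportional to $\phi(m_z)$.

Now take three categories $z,z',z''$ with counts $i,j,0$. Condition on the next two observations lying in $\{z,z'\}$. The odds of $z$ against $z'$ for the first of them are

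$$\frac{\phi(i)}{\phi(j)}\cdot\frac{F/(F+1)}{F'/(F'+1)},\qquad F:=\phi(i+1)+\phi(j),\quad F':=\phi(i)+\phi(j+1).$$

By specificity and time consistency, they equal $\phi(i)/\phi(j)$. So $F=F'$ for all $i$ and $j$, and $\phi$ has constant increments. Since $\phi$ is positive, $\phi(i)=1+i/\alpha$ for some $\alpha\in(0,\infty]$. □

From now on, fix a system as in Theorem 9. A *test* is a triple $(B,x,f)$, where $x$ is a $\kappa$-complete sample in $B$ and $f\in\mathcal D_B^n\rfloor x$ for some $n$. Its *length* is $n$ plus the length of $x$. A sequence $w:\mathbb N_0\to(0,\infty)$ *passes* the test if

$$\sum_{y\in B^n}f(y)\prod_{z\in B}w\big(T_z(xy)-\kappa\big)\geq0. \tag{15}$$

**Lemma 13.** *Some sequence $w$ passes all tests.*

The proof combines two familiar devices. We remove dependence between categories by passing to an empirical distribution, as in finite forms of de Finetti's theorem (Diaconis & Freedman, 1980). We remove dependence on time with Ramsey's (1930) theorem, as in the construction of spreading models (Brunel & Sucheston, 1974).

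*Proof of Lemma 13.* The sequences with $w(0)=1$ and $1/K_a\leq w(a+1)/w(a)\leq K_a$ for all $a$ form a compact set, and each test is a closed condition. It thus suffices to find such a sequence for finitely many tests. Let $n^*>\kappa$ bound their lengths.

*Step 1: schedules.* Fix $\ell\geq n^*$, and call the elements of $[\ell]$ *slots*. A *schedule* is a set $\gamma$ of at least $\kappa$ slots. Its *head* $\gamma^\circ$ consists of its first $\kappa$ slots. Given a test $(B,x,f)$ of length $r$ and slots $t_1<\dots<t_r$, put

$$\gamma_z(y):=\{t_i:(xy)_i=z\}.$$

Since $x$ is $\kappa$-complete, the head of $\gamma_z(y)$ does not depend on $y$.

We shall construct a function $p\geq0$ on schedules that sums to one over the schedules with any given head, and has two further properties. First,

$$K_d^{-1}p(\gamma)\leq p(\gamma\cup\{t\})\leq K_dp(\gamma),\qquad d:=|\gamma|-\kappa, \tag{16}$$

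whenever slot $t$ comes after all slots in $\gamma$. Second, for each of our tests and each increasing choice of slots,

$$\sum_yf(y)\prod_{z\in B}p(\gamma_z(y))\geq0. \tag{17}$$

*Step 2: a large category set.* For each possible head, take $R$ *active* categories, where $R$ is large. Let $D$ be their total number. Divide each slot into $D$ consecutive time points, and give each time point its own additional *filler* category.

Let $\Omega$ be the set of samples of the following form. They start with a fixed sequence that contains each filler exactly $\kappa$ times and nothing else. This is followed by the $\ell D$ time points, each carrying either its own filler or an active category. An active category occurs at most once per slot, and the slots in which it occurs form a schedule with its prescribed head.

The desirable gambles that vanish outside $\Omega$ form a coherent set on $\Omega$. By separation, some probability mass function $P$ on $\Omega$ gives all of them non-negative expectation.

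A *configuration* assigns to each active category $c$ a schedule $\Gamma_c$ with the prescribed head. Give each configuration a probability $Q$ proportional to the *average* of $P$ over the samples that realise it. We establish two properties of $Q$.

First, fix a configuration with $\Gamma_c=\gamma$, and a slot $t$ after all slots in $\gamma$. Choose a sample realising it uniformly at random, and replace a uniformly chosen filler $z$ in slot $t$ by $c$. The result is uniformly distributed over the samples realising the configuration with $\gamma\cup\{t\}$ in place of $\gamma$.

Before the changed time point, $z$ has occurred $\kappa$ times and $c$ has occurred $\kappa+d$ times. Neither occurs afterwards. By (5) and full specificity for $\{c,z\}$, the $P$-probability of each of the two samples is at most $K_d$ times that of the other. Averaging shows that the same holds for the $Q$-probabilities of the two configurations.

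Second, take a test and a choice of slots. Choose distinct active categories $c_z$, $z\in B$, with the heads of the $\gamma_z(y)$, and fix the schedules of all other active categories. Consider the frames obtained by placing those other categories according to their schedules, leaving one free time point blank in each chosen slot, and using the initial sequence and the fillers elsewhere.

For each $y$, writing the relabelled sample $xy$ in the blanks gives a bijection between these frames and the samples realising the corresponding configuration. By label invariance and full specificity, the test yields a desirable gamble in each frame. Averaging their $P$-expectations gives

$$\sum_yf(y)\,Q\big(\Gamma_{c_z}=\gamma_z(y)\text{ for all }z\in B,\text{ other schedules as fixed}\big)\geq0.$$

*Step 3: empirical distributions.* Each of the finitely many inequalities in (16) and (17) has the form $G(p)\geq0$, where

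$$G(p)=\sum g(\gamma_1,\dots,\gamma_r)\,p(\gamma_1)\cdots p(\gamma_r)$$

and the sum runs over schedules with prescribed heads. Step 2 shows that

$$E_Q\big[g(\Gamma_{c_1},\dots,\Gamma_{c_r})\,Y\big]\geq0 \tag{18}$$

for distinct active categories $c_1,\dots,c_r$ with these heads, and any non-negative function $Y$ of the other schedules.

Let $\hat p(\gamma)$ be the fraction of the $R$ categories with head $\gamma^\circ$ whose schedule is $\gamma$. Write $G^-:=\max\{-G,0\}$. Resetting $r$ schedules to their heads changes $G^-(\hat p)$ by $O(1/R)$. So (18) holds with $Y=G^-(\hat p)$, up to an error $O(1/R)$.

The average of $g(\Gamma_{c_1},\dots,\Gamma_{c_r})$ over all choices of the categories is $G(\hat p)+O(1/R)$. Consequently,

$$E_Q\big[G^-(\hat p)^2\big]=-E_Q\big[G(\hat p)G^-(\hat p)\big]\leq O(1/R).$$

Summing over our finitely many $G$, we find a realisation of $\hat p$ with $\sum_GG^-(\hat p)^2=O(1/R)$. A limit point as $R\to\infty$ is the required function $p$.

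*Step 4: removing time.* By (16) and the normalisation, $p$ is strictly positive. The function $\tilde p(\gamma):=p(\gamma)/p(\gamma^\circ)$ still satisfies (16) and (17). For $|\gamma|\leq n^*$, its values lie in a compact interval that does not depend on $\ell$.

Divide this interval into pieces of length at most $\epsilon$, and colour each such schedule by the piece containing its value. For large enough $\ell$, Ramsey's theorem gives $n^*$ slots within which the colour of a schedule depends only on its size.

Let $\epsilon\to0$ along a subsequence, and let $w(a)$ be the limiting value for size $\kappa+a\leq n^*$. Extend $w$ constantly to larger arguments. By (16), it satisfies the required ratio bounds, and by (17), it passes our tests. □

*Proof of Theorem 9.* (i) Let $w$ pass all tests, and consider the formal power series $W(\tau):=\sum_aw(a)\tau^a/a!$. For any test, the series

$$\sum_yf(y)\prod_{z\in B}W^{(T_z(xy)-\kappa)}(\tau) \tag{19}$$

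has non-negative coefficients, where superscripts denote derivatives. Indeed, by Leibniz's rule, its coefficient of $\tau^k/k!$ is the sum (15) for the extension of $f$ by $k$ further observations. This extension is again a test, by time consistency.

Apply this to (5) with counts $\kappa$ and $\kappa+1$. We obtain the coefficientwise inequalities

$$w(0)W''\leq WW''\leq K_1(W')^2.$$

By induction on the coefficients, $W'$ is majorised by $w(1)/(1-K_1w(1)\tau/w(0))$. The radius of convergence $\rho$ of $W$ therefore satisfies

$$\rho\geq\frac{w(0)}{K_1w(1)}. \tag{20}$$

For $0\leq\tau<\rho$, the sequence $a\mapsto W^{(a)}(\tau)$ passes all tests, by (19). Its series has radius of convergence $\rho-\tau$, because the coefficients of $W$ are positive. If $\rho$ is finite, applying (20) to this sequence gives

$$\frac{W'(\tau)}{W(\tau)}\geq\frac1{K_1(\rho-\tau)}.$$

Hence $W(\tau)\to\infty$ as $\tau\uparrow\rho$. This also holds if $\rho=\infty$.

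Put $g_a:=W^{(a+1)}/W^{(a)}$ and

$$H_a(\tau):=\int_0^\tau g_a=\log\frac{W^{(a)}(\tau)}{w(a)}.$$

For a test on the next observation, with $m=T(x)$, (19) gives $\sum_zf(z)g_{m_z-\kappa}\geq0$. After integration,

$$\sum_{z\in B}f(z)H_{m_z-\kappa}(\tau)\geq0. \tag{21}$$

The tests (5) show that $1/K_a\leq g_a/g_0\leq K_a$. Since $W^{(a)}=W\prod_{i<a}g_i$, it follows for each fixed $a$ that

$$H_a=H_0+a(H_1-H_0)+O(1)\qquad\text{as }\tau\uparrow\rho.$$

We know that $H_0\to\infty$ and $0\leq H_1/H_0\leq K_1$. Along some sequence $\tau\uparrow\rho$, therefore, $H_a/H_0\to1+ab$ for all $a$ and some real $b$. These limits are non-negative, so $b\geq0$. Dividing (21) by $H_0$ gives

$$\sum_{z\in B}f(z)\big(1+b(m_z-\kappa)\big)\geq0$$

for all tests on the next observation. By (2), this proves (i) with $\alpha:=1/b-\kappa$.

(ii) Let $Q_N$ be the exchangeable probability mass function on $A^N$ that is proportional to $\prod_zw(T_z(y))$. Write $q_N(m)$ for its probability of a given initial segment with counts $m$.

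For any test $(A,x,f)$ and all large $N$, applying (15) to a cylindrical extension of $f$ gives

$$\sum_yf(y)\,q_N\big(T(xy)-\kappa\mathbf 1\big)\geq0.$$

Along a subsequence, all $q_N(m)$ converge to the probabilities $q(m)$ of an infinite exchangeable sequence. By de Finetti's Representation Theorem, $q(m)=\int\theta^m\,d\mu_A$ for some probability measure $\mu_A$.

The displayed inequalities pass to the limit. By specificity and (5), they include $q(m+e_{z'})\leq K_dq(m+e_z)$ for $m_z,m_{z'}\leq d$. Together with $q(m)=\sum_zq(m+e_z)$, this shows that all $q(m)$ are positive. Inequality (7) now follows from (2). □

*Proof of Corollary 10.* The additional assumption excludes $\alpha=\infty$ in Theorem 9(i). If $B$ occurs $k$ times in $x$, then

$$\Big|\frac{k+|B|\alpha}{n+|A|\alpha}-\frac kn\Big|=\frac{|\alpha|\,\big||B|-|A|k/n\big|}{n+|A|\alpha}\leq\frac{|A|\,|\alpha|}{n+|A|\alpha}.\qquad\square$$
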